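# One Sequence of Sample Points for Nearly Optimal Generalization in All Trigonometric Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a trigonometric polynomial model of dimension $\mu$ is learned from $M$ examples with noise variance $\sigma^2$, the optimal generalization error is $\sigma^2\mu/M$. The sample points that attain it depend on $M$. We ask how much is lost if the points must be taken from one fixed sequence, with neither $M$ nor $\mu$ known in advance. We construct a sequence whose error is at most $(1+K_0\mu^2/M^2)\,\sigma^2\mu/M$ for all $M\ge\mu$, where $K_0$ is an absolute constant. No oversampling is needed, and the design is exactly optimal whenever $M$ is a power of two. The order $\mu^2/M^2$ of the loss cannot be improved. By comparison, the van der Corput and Leja sequences lose an unbounded factor. For a fixed model, we also find the exact asymptotic loss of the best sequence, $(\mu^2-1)/(12M^2)$.

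**Keywords**

active learning, incremental sampling, generalization error, trigonometric polynomial space, Leja sequence, Riesz product.

## 1 Introduction

In *active learning*, the learner chooses where an unknown function is observed. Sugiyama and Ogawa [14] solved this design problem for least squares learning in a trigonometric polynomial model of dimension $\mu$. With $M$ examples, the generalization error is at least $\sigma^2\mu/M$, and equidistant points attain the bound. They contrast such *globally optimal* designs with *greedy* designs, which add one point at a time [13]. In their experiment with $M=\mu=201$, the optimal error is $1.00$, while two greedy methods give $7.48$ and $3.18\times10^4$.

Equidistant points serve all $\mu\le M$ at once, but they must be replaced when $M$ increases by one. It is therefore natural to ask whether a large loss is inherent in adding points one at a time. *Is there a single sequence whose first $M$ points are within a constant factor of the global optimum, for every $M$ and every $\mu\le M$?* We show that there is, and we determine the order of the unavoidable loss.

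The difficult case is $M=\mu$. Sequential random sampling for nested models uses of the order of $\mu\log\mu$ points [1]. Chkifa and Dolbeault [7] treat general spaces down to $M=\mu$, but their points are drawn for a given model and budget, and their constants grow as $M/\mu\to1$. The standard nested interpolation points on the circle are the van der Corput and Leja sequences. Córdova, Gautschi, and Ruscheweyh [8] found the singular values of their Vandermonde matrices, and Chkifa [6] estimated their pointwise noise amplification. Their generalization error at $M=\mu$ is of order $\log\mu$ in the worst case (Section 3.2). To our knowledge, no better bound was available for any sequence. Their error in fact coincides with their discrepancy, and logarithmic discrepancy is unavoidable by Schmidt's theorem [12]. Our result shows that the generalization error has no such obstruction.

Section 2 sets up the problem. Section 3 states the upper and lower bounds and explains why the greedy sequences fail. Section 4 gives the design method, and Section 5 compares it with other sampling schemes. Appendix A contains the estimates for Riesz products on which the design rests, and Appendix B contains the remaining proofs.

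## 2 Formulation of incremental sampling

### 2.1 Model and generalization measure

Let $\mathbb T=\mathbf R/\mathbf Z$ and $e(x)=\exp(2\pi ix)$, and let $|x|_{\mathbb T}$ be the distance from $x$ to the nearest integer. We write $\Gamma_P=\{0,1/P,\dots,(P-1)/P\}\subset\mathbb T$, and call any translate of $\Gamma_P$ a *grid*.

Let $H_\mu\subset L^2(\mathbb T)$ be spanned by $e(kx)$, $0\le k<\mu$. For $\mu=2N+1$, this is the trigonometric polynomial space of order $N$ multiplied by $e(Nx)$. The multiplication does not affect any quantity below.

For a finite list $X$ of sample points, let $A$ be the sampling operator $f\mapsto(f(x))_{x\in X}$ on $H_\mu$. Put $G(X,\mu)=A^*A$, so that

$$\langle G(X,\mu)f,f\rangle=\sum_{x\in X}|f(x)|^2. \tag{1}$$

A grid $X$ with $P\ge\mu$ points has $G(X,\mu)=PI$.

As in [14], the target $f\in H_\mu$ is observed with uncorrelated noise of mean zero and variance $\sigma^2$, and $\hat f$ is the least squares estimate. The generalization error is $\mathrm E\|\hat f-f\|^2=\sigma^2J(X,\mu)$, where

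$$J(X,\mu)=\operatorname{tr}G(X,\mu)^{-1}. \tag{2}$$

We set $J=\infty$ if $G$ is singular. Adding points never increases $J$, and translating $X$ does not change it.

For a set $X$ of distinct points, we abbreviate $J(X,|X|)$ to $J(X)$, with $J(\emptyset)=0$. In this case learning is interpolation, and

$$J(X)=\sum_{x\in X}\|\ell_x\|^2, \tag{3}$$

where $\ell_x\in H_{|X|}$ is the Lagrange function of the point $x$.

### 2.2 Excess error of a sequence

Let $X_M$ consist of the first $M$ terms of a sequence in $\mathbb T$. The eigenvalues $\lambda_1,\dots,\lambda_\mu$ of $G(X_M,\mu)$ add up to $M\mu$. Hence the relative excess over the global optimum is

$$E(M,\mu):=\frac M\mu J(X_M,\mu)-1=\frac1\mu\sum_{i=1}^\mu h\Big(\frac{\lambda_i}M\Big),\qquad h(t)=\frac{(t-1)^2}{t}. \tag{4}$$

It vanishes exactly when $G(X_M,\mu)=MI$, which is the optimality condition of [14].

## 3 Incremental sampling for nearly optimal generalization

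### 3.1 Upper and lower bounds

Our main result is the following.

**Theorem 1** *There are an absolute constant $K_0$ and a sequence in $\mathbb T$ such that*

$$E(M,\mu)\le K_0\frac{\mu^2}{M^2}\quad\text{for all }M\ge\mu\ge1. \tag{5}$$

*Moreover, if $M$ is a power of two, then $X_M=\Gamma_M$, so that $E(M,\mu)=0$ for all $\mu\le M$.*

The order in Eq.(5) cannot be improved, even by a sequence designed for one known model.

**Theorem 2** *Let $\mu\ge2$.*

1. *For every sequence, every $M\ge\mu$, and $M'=M+\lceil\mu/2\rceil$,*
$$\max\{E(M,\mu),E(M',\mu)\}\ge\frac{\mu^2}{64M'^2}. \tag{6}$$
2. *Every sequence satisfies*
$$\limsup_{M\to\infty}M^2E(M,\mu)\ge\frac{\mu^2-1}{12}, \tag{7}$$
*and some sequence, depending on $\mu$, attains equality.*
3. *If $E(M,\mu)=0$ for infinitely many $M$, then the left-hand side of Eq.(7) is at least $\lfloor\mu^2/4\rfloor$. Running through $\Gamma_\mu$ cyclically attains this value.*

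Thus, for odd $\mu$, being exactly optimal infinitely often triples the smallest possible asymptotic excess.

Theorem 1 extends to nested models in several variables.

**Corollary 1** *For every nested family of models $H_{\mu_1}\otimes\dots\otimes H_{\mu_L}$ on $\mathbb T^L$, there is one sequence with the following property. For each model of the family, of dimension $\mu=\prod_l\mu_l$, and each $M\ge\mu$, the first $M$ points give generalization error at most $2(1+K_0)^L\sigma^2\mu/M$.*

### 3.2 Generalization error of greedy sequences

The next identity is used both here and in the proof of Theorem 1.

**Lemma 1** *If a grid with $P$ points is the disjoint union of $Y$ and $Y'$, then*

$$J(Y)-\frac{|Y|}P=J(Y')-\frac{|Y'|}P. \tag{8}$$

*Consequently, for $Y\subset\Gamma_P+\frac1{2P}$,*

$$J(\Gamma_P\cup Y)=J(Y)+1-\frac{|Y|}P. \tag{9}$$

A *Leja sequence* chooses each new point to maximize $\det G(X_n,n)$. It is the greedy D-optimal design for a growing model. Its first $n$ points form a translate of the first $n$ points of the van der Corput sequence [4][5].

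**Proposition 1** *The van der Corput sequence, and hence every Leja sequence, satisfies*

$$J(X_n)=\sum_{j\ge1}\big|n/2^j\big|_{\mathbb T}. \tag{10}$$

*For $n=(4^r-1)/3$, this is $\frac13\log_2n+\mathcal O(1)$.*

This can also be derived from the singular values in [8]. The right-hand side of Eq.(10) is the formula of Béjian and Faure [3] for $n$ times the discrepancy of the van der Corput sequence.

### 3.3 Mechanism of removing the logarithm

This subsection is an informal guide to the proofs.

Let $w$ be the squared modulus of the polynomial whose zeros are the $n$ sample points, smoothed at the scale $1/n$. Then $J(X)$ is controlled by an average of $w(x)/w(x')$, which splits into about $\log_2n$ terms according to the distance between $x$ and $x'$. For a partly filled binary grid, each term is bounded by the product of the masses of two Riesz products. One describes the points already taken, and the other describes the points still to come. Both masses equal one, so the bound grows by a constant at every scale.

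We make this sum converge by introducing a small, fixed imbalance into the early sample points. It multiplies $w$ by

$$\exp\Big(\delta\sum_j\cos2\pi2^jx\Big).$$

The later points are ordered so that the first Riesz product tends to lie where this factor is small, and the second where its reciprocal is small. Each scale then gains an amount of order $|\delta|$ and loses only an amount of order $\delta^2$, so the terms decay geometrically. The last points of each grid carry the opposite imbalance and restore exact optimality.

The sequence attaining Eq.(7) also starts from a deliberately imbalanced design.

## 4 Design of sample points

We first describe how to order one grid. The sequence is then assembled from grids of doubling size.

### 4.1 Signed binary order

Let $\tau\in\{+1,-1\}$, and let $\Gamma$ be a grid with $F=2^s$ points. The *preferred half* of $\mathbb T$ is $[-\frac14,\frac14)$ if $\tau=+1$, and $[\frac14,\frac34)$ if $\tau=-1$. For $x\in\Gamma$ and $0\le j<s$, put $\kappa_j(x)=0$ if $2^jx$ lies in the preferred half, and $\kappa_j(x)=1$ otherwise.

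The point $2^sx\in\mathbb T$ is the same for all $x\in\Gamma$, and $2^jx$ is determined by $2^{j+1}x$ and $\kappa_j(x)$. Therefore $x\mapsto\sum_j\kappa_j(x)2^j$ is a bijection onto $\{0,\dots,F-1\}$. We call the resulting order the *$\tau$-order*.

For $\xi\in\Gamma$, put $S=\{j:\kappa_j(\xi)=1\}$. By considering the highest digit in which a point differs from $\xi$, we see that the predecessors of $\xi$ form the disjoint union

$$\Lambda=\bigcup_{j\in S}\Lambda_j,\qquad \Lambda_j=\{y\in\mathbb T:2^j(y-\xi)=\tfrac12\}. \tag{11}$$

Each $\Lambda_j$ is a grid with $2^j$ points. The definition also gives, for $0\le j<s$,

$$\tau\cos2\pi2^j\xi\le0\ \ (j\in S),\qquad \tau\cos2\pi2^j\xi\ge0\ \ (j\notin S). \tag{12}$$

### 4.2 Ordering a grid

The design uses two absolute integer constants $b\ge a\ge4$, which are fixed in B.5. Let $P=2^p$. If $p<a+b$, we order $\Gamma_P$ arbitrarily. Otherwise put $k_*=p-a$, and let $k$ run through $k_*,k_*-a,\dots,k_0$, where $b\le k_0<a+b$. Define the increasing functions

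$$\Phi_k^\tau(x)=2^kx-\frac\delta{2\pi}\sum_{0\le j<k-a}\sin2\pi2^jx,\qquad\delta=\frac\tau{64}. \tag{13}$$

**Skeletons.** Obtain $B_k^\tau$ by moving each of the $2^k$ points of $\mathbb T$ at which $\Phi_k^\tau$ is an integer to a nearest point of a given set. For $k=k_*$, the given set is $\Gamma_{P/2}$ if $\tau=+1$, and $\Gamma_P\setminus\Gamma_{P/2}$ if $\tau=-1$. For $k<k_*$, it is $B_{k+a}^\tau$.

**Layers.** Put $Z_k^\tau=B_{k+a}^\tau\setminus B_k^\tau$ for $k<k_*$. The *middle layer* is $Z_{k_*}^+=\Gamma_P\setminus(B_{k_*}^+\cup B_{k_*}^-)$.

**Order within a layer.** Write $Z_k^\tau$ as $y_0<\dots<y_{R-1}$ in $[0,1)$. Attach to $y_i$ the *reference point* $y_i^0=c+i/R$, where $c$ is chosen so that $\sum_i(y_i-y_i^0)=0$. Put

$$s=k-b,\qquad F=2^s,\qquad T=R/F.$$

Then $T$ is $(2^a-1)2^b$, or $(2^a-2)2^b$ for the middle layer. The $q$-th *batch* consists of the $y_i$ with $i\equiv q\pmod T$. Its reference points form a grid with $F$ points. List the batches $q=0,\dots,T-1$ in turn, each in the $\tau$-order of its reference points.

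**Order of the grid.** The *$\tau$-list* consists of $B_{k_0}^\tau$ in any order, followed by the layers $Z_k^\tau$, $k<k_*$, with $k$ increasing. Order $\Gamma_P$ by taking the $(+1)$-list, then the middle layer, and then the $(-1)$-list backwards.

**Theorem 3** *There is an absolute constant $K_1\ge1$ such that, for every $P=2^p$, every initial segment $Y$ of this order satisfies*

$$J(Y)\le K_1,\qquad\big\|G(Y,\mu)-|Y|I\big\|\le K_1\mu\quad(1\le\mu\le P). \tag{14}$$

Here $\|\cdot\|$ is the operator norm. In matrix language, the first bound says that the rows of the Fourier matrix $(e(jk/P))_{j,k}$ can be permuted so that the inverses of all its leading principal submatrices have bounded Frobenius norm.

### 4.3 The sequence

Start with the point $0$. For $P=1,2,4,\dots$, append the grid $\Gamma_P$, ordered as above and translated by $\frac1{2P}$. This is the sequence of Theorem 1. It differs from the van der Corput sequence only by a permutation within each block.

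## 5 Comparison of sampling schemes

The following table collects the behavior of four schemes. No entry relies on simulation.

| Sampling scheme | Must be known in advance | Largest value of $E+1$ |
|---|---|---|
| (A) Equidistant points [14] | $M$ | $1$ |
| (B) Running through $\Gamma_\mu$ cyclically | $\mu$ | at most $9/8$ |
| (C) van der Corput or Leja | nothing | unbounded |
| (D) Section 4.3 | nothing | at most $1+K_0$ |

In scheme (B), write $M=(m+t)\mu$ with an integer $m\ge1$ and $0\le t<1$. The eigenvalues are $m\mu$ and $(m+1)\mu$, in proportions $1-t$ and $t$. Hence $E=t(1-t)/(m(m+1))\le1/8$.

The constant $K_0$ given by our proof is very large, so the advantage of (D) over (C) is asymptotic. At $M=\mu=201$, the setting of the experiment in [14], Eq.(10) gives $J\approx3.16$ for scheme (C).

## 6 Conclusion

Not knowing the number of examples or the order of the model costs only a factor $1+\mathcal O(\mu^2/M^2)$ in generalization error, down to $M=\mu$, and this order is sharp. The logarithmic loss of the greedy sequences is caused by the order of their points alone. We have not determined the best value of $K_0$. We also do not know whether one sequence in several variables can serve all orders at once, without the nestedness assumption of Corollary 1.

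## A Weighted Riesz products

Throughout the appendices, $\gamma=1/1024$, and $C$ denotes absolute constants that may change from line to line.

**Lemma 2** *Let $r\ge0$, $\delta=\pm1/64$, and $\alpha_j=2^j\alpha$ with $\alpha\in\mathbf R$. Let $\rho_0,\dots,\rho_{r-1}\in[0,1]$ satisfy $\sum_j(1-\rho_j)\le1$. Split $\{0,\dots,r-1\}$ into $S_+$ and $S_-$ so that $\delta\cos\alpha_j\le0$ on $S_+$ and $\delta\cos\alpha_j\ge0$ on $S_-$. Put*

$$I_\pm=\int_0^{2\pi}\prod_{j\in S_\pm}(1+\rho_j\cos2^j\theta)\,\exp\Big(\pm\delta\sum_{j<r}\cos(2^j\theta+\alpha_j)\Big)\frac{d\theta}{2\pi}.$$

*Then $I_+I_-\le2e^{-\gamma r}$.*

**Proof.** We may assume $r\ge1$. Put $q_j=\rho_j$ on $S_+$ and $q_j=0$ on $S_-$. Define

$$\beta_0=\delta e^{i\alpha_0},\qquad\beta_{j+1}=\delta e^{i\alpha_{j+1}}+\tfrac12q_j\beta_j\ \ (j+1<r),\qquad\beta_r=\tfrac12q_{r-1}\beta_{r-1}.$$

Then $|\beta_j|\le2|\delta|$ and $|\beta_r|\le|\delta|$. For $0\le j\le r$, let

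$$I_j=\int_0^{2\pi}e^{\operatorname{Re}(\beta_je^{i\theta})}\prod_{j\le l<r}(1+q_l\cos2^{l-j}\theta)\,\exp\Big(\delta\sum_{j<l<r}\cos(2^{l-j}\theta+\alpha_l)\Big)\frac{d\theta}{2\pi}.$$

Thus $I_0=I_+$ and $I_r\le e^{|\delta|}$.

Hoeffding's lemma [9] for a two-point distribution states that

$$\tfrac{1+u}2e^v+\tfrac{1-u}2e^{-v}\le e^{uv+v^2/2}\qquad(|u|\le1,\ v\in\mathbf R).$$

Average the integrand of $I_j$ over $\theta$ and $\theta+\pi$, and apply this with $u=q_j\cos\theta$ and $v=\operatorname{Re}(\beta_je^{i\theta})$. Since $uv=\frac12q_j\operatorname{Re}(\beta_j+\beta_je^{2i\theta})$, taking $2\theta$ as the new variable gives

$$I_j\le\exp\big(\tfrac12q_j\operatorname{Re}\beta_j+2\delta^2\big)\,I_{j+1}.$$

By the recursion,

$$\sum_{j<r}\tfrac12q_j\operatorname{Re}\beta_j=\delta\sum_{j<r}c_j\cos\alpha_j,\qquad c_j=\sum_{m=j}^{r-1}\prod_{l=j}^m\frac{q_l}2.$$

Here $c_j\ge\rho_j/2$ on $S_+$, and $c_j=0$ on $S_-$. Therefore

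$$\log I_+\le-\frac{|\delta|}2\sum_{j\in S_+}\rho_j|\cos\alpha_j|+2\delta^2r+|\delta|.$$

The same argument with $-\delta$ bounds $\log I_-$, with the sum taken over $S_-$.

Finally, $|\cos\theta|+|\cos2\theta|\ge\frac12$ for all $\theta$, so $\sum_j\rho_j|\cos\alpha_j|\ge\frac{r-1}4-1$. Adding the two bounds yields

$$\log(I_+I_-)\le-\frac{r-5}{512}+\frac r{1024}+\frac1{32}\le-\gamma r+\log2.\qquad\blacksquare$$

Now let $\tau$, $F=2^s$, $\xi$, and $S$ be as in Section 4.1. Put $\delta=\tau/64$ and $\rho=e^{-1/F}$, and define

$$u_j(x)=1+\rho^{2^j}e(2^j(x-\xi)),\qquad w(x)=\prod_{j\in S}|u_j(x)|^2\,\exp\Big(\delta\sum_{j<s}\cos2\pi2^jx\Big). \tag{15}$$

**Lemma 3** *We have $w(x)\le Cw(x')$ whenever $|x-x'|_{\mathbb T}\le1/F$, and*

$$F\iint_{\mathbb T^2}\big(1+F|x-x'|_{\mathbb T}\big)^{-2+\gamma}\,\frac{w(x)}{w(x')}\,dx\,dx'\le C. \tag{16}$$

**Proof.** For $0\le t\le s$, let

$$w_t^\pm(x)=\prod_j|u_j(x)|^2\,\exp\Big(\pm\delta\sum_{t\le j<s}\cos2\pi2^jx\Big).$$

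The product runs over the $j\in[t,s)$ that lie in $S$ for the sign $+$, and outside $S$ for the sign $-$. We claim that

$$\frac{w(x)}{w(x')}\le C\,w_t^+(x)\,w_t^-(x')\quad\text{if }|x-x'|_{\mathbb T}\le2^{-t}. \tag{17}$$

Put $v_j=2-u_j$. Then $v_{j+1}=u_jv_j$ and $|v_s|\ge1-1/e$, so

$$\prod_{t\le j<s}|u_j(x')|^{-1}\le C|v_t(x')|.$$

Between $x$ and $x'$, the cosines with $j<t$ change by at most $2\pi$ in total, and $u_j$ changes by at most $2\pi2^{j-t}$. Hence Eq.(17) will follow from

$$|v_t(x')|\prod_{j<t}\Big(1+\frac{2\pi2^{j-t}}{|u_j(x')|}\Big)\le C. \tag{18}$$

Let $d_j\le2^{-j-1}$ be the distance from $x'$ to $\Lambda_j$. Then

$$|u_j(x')|\ge2e^{-1/2}\sin(\pi2^jd_j)\ge2^{j+1}d_j.$$

For $i<j$, the sets $\Lambda_i$ and $\Lambda_j$ are disjoint subsets of $\xi+\Gamma_{2^{j+1}}$, so $d_i+d_j\ge2^{-j-1}$. This has two consequences.

First, at most one $j<t$ has $d_j<2^{-t-1}$. We have $|v_t/u_j|=|v_j|\prod_{j<i<t}|u_i|\le2^{t-j}$. So the factor of this exceptional index, multiplied by $|v_t(x')|$, is at most $2+2\pi$. If there is no such index, we use $|v_t|\le2$.

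Second, for each integer $m$, at most three indices satisfy $2^{-m-1}\le d_j<2^{-m}$. Indeed, all of them have $j\le m$, and all but the smallest have $j>m-2$. The product of the non-exceptional factors is therefore at most $\exp(3\pi\sum_{m\le t}2^{m+1-t})=e^{12\pi}$.

This proves Eqs.(18) and (17). The case $t=s$ is the first assertion of the lemma.

Put $r=s-t$, and note that $|u_j(x)|^2\le2\big(1+\rho^{2^j}\cos2\pi2^j(x-\xi)\big)$. Apply Lemma 2 with $\theta=2\pi2^t(x-\xi)$, $\alpha=2\pi2^t\xi$, and $\rho_j=\rho^{2^{t+j}}$. Its hypotheses follow from Eq.(12) and $1-\rho_j\le2^{t+j}/F$. We obtain

$$\int w_t^+\int w_t^-\le2\cdot2^re^{-\gamma r}.$$

Split the integral in Eq.(16) into the regions $2^{-t-1}<|x-x'|_{\mathbb T}\le2^{-t}$ for $t<s$, and $|x-x'|_{\mathbb T}\le2^{-s}$ for $t=s$. Since $w_t^+$ has period $2^{-t}$, Eq.(17) shows that region $t$ contributes at most

$$C\,2^s\,2^{(-2+\gamma)r}\,2^{-t}\int w_t^+\int w_t^-\le C(2/e)^{\gamma r}.$$

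The sum over $r\ge0$ converges. ■

## B Proofs of theorems and lemmas

### B.1 Theorem 1

We use Lemma 1 and Theorem 3, which are proved in B.4 and B.5. The sequence of Section 4.3 has $X_P=\Gamma_P$ for every power of two $P$.

For $P\le M<2P$, we have $X_M=\Gamma_P\cup Y$, where $Y$ is a translate of an initial segment in Theorem 3. By Eq.(9), $J(X_M)\le K_1+1$ for every $M$.

If $M\ge2K_1\mu$, then $\mu<P$, so $G(X_M,\mu)-MI=G(Y,\mu)-|Y|I$. Hence $|\lambda_i-M|\le K_1\mu\le M/2$, and Eq.(4) gives $E(M,\mu)\le2K_1^2\mu^2/M^2$.

If $\mu\le M<2K_1\mu$, then

$$E(M,\mu)\le\frac M\mu J(X_\mu)\le2K_1(K_1+1)\le8K_1^3(K_1+1)\frac{\mu^2}{M^2}.\qquad\blacksquare$$

### B.2 Theorem 2

Write $G_M=G(X_M,\mu)$. The operator $G_{M+d}-G_M$ is positive semidefinite, with rank at most $d$ and trace $d\mu$.

*Item 1.* Let $d=\lceil\mu/2\rceil$, and list eigenvalues in increasing order. Interlacing gives $\lambda_i(G_{M'})\le\lambda_{i+d}(G_M)$ for $i\le\mu-d$. For each such $i$, either $\lambda_{i+d}(G_M)\ge\sqrt{MM'}$ or $\lambda_i(G_{M'})\le\sqrt{MM'}$. Since $h(t)=h(1/t)$ and $h$ increases on $[1,\infty)$,

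$$E(M,\mu)+E(M',\mu)\ge\frac{\mu-d}\mu\,h\big(\sqrt{M'/M}\big)\ge\frac{(\mu-d)d^2}{4\mu M'^2}\ge\frac{\mu^2}{32M'^2}.$$

*Lower bounds in Items 2 and 3.* Put $\Delta_M=G_M-MI$, and let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm. We may assume that the limit superior is finite. Then all $\lambda_i/M$ tend to $1$, and Eq.(4) gives

$$M^2E(M,\mu)=(1+o(1))\,\|\Delta_M\|_{\mathrm F}^2/\mu. \tag{19}$$

The rank and the trace imply $\|G_{M+d}-G_M\|_{\mathrm F}^2\ge d\mu^2$, and hence

$$\|\Delta_{M+d}-\Delta_M\|_{\mathrm F}^2\ge\mu d(\mu-d). \tag{20}$$

If $\Delta_M=0$, the choice $d=\lfloor\mu/2\rfloor$ gives the bound in Item 3. In general, we sum Eq.(20) over all pairs among $\mu$ consecutive indices:

$$\mu\sum_{j=0}^{\mu-1}\|\Delta_{M+j}\|_{\mathrm F}^2\ge\sum_{0\le i<j<\mu}\|\Delta_{M+j}-\Delta_{M+i}\|_{\mathrm F}^2\ge\mu\sum_{d=1}^{\mu-1}d(\mu-d)^2=\frac{\mu^3(\mu^2-1)}{12}.$$

Together with Eq.(19), this proves Eq.(7).

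*Equality.* Sampling at $j/\mu$ adds $\mu\Pi_j$ to $G$, where $\Pi_1,\dots,\Pi_\mu$ are mutually orthogonal projections of rank one. Running through $\Gamma_\mu$ therefore gives $\|\Delta_M\|_{\mathrm F}^2=\mu m(\mu-m)$, where $m=M\bmod\mu$. This completes Item 3.

For Item 2, put $\Delta=\sum_j\big(j-\frac{\mu+1}2\big)\Pi_j$. In the basis $e(kx)$, this is a Hermitian Toeplitz matrix with zero diagonal. Consider the map that sends $2\mu$ points to

$$\Big(\sum_xe(kx)\Big)_{1\le k<\mu}\in\mathbf C^{\mu-1}.$$

It vanishes at $\Gamma_{2\mu}$. Its real differential there is onto, because a nonzero real trigonometric polynomial of degree less than $\mu$ cannot have $2\mu$ zeros. So its image contains a neighborhood of $0$. For a large integer $m$, some $2\mu$ points therefore have $G=2\mu I+\Delta/m$.

Sample these points $m$ times each, which gives $\Delta_{2\mu m}=\Delta$. Then run through $1/\mu,2/\mu,\dots$ cyclically. Each step raises the smallest eigenvalue of $\Delta_M$ by $\mu-1$ and lowers the others by $1$, so the spectrum does not change. Thus $\|\Delta_M\|_{\mathrm F}^2/\mu=(\mu^2-1)/12$ from then on, and Eq.(19) applies. ■

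### B.3 Corollary 1

Refine and extend the family to an infinite chain that starts at $(1,\dots,1)$ and raises one $\mu_l$ by one at each step. With the sequence of Theorem 1, form the nested sets $X_{\mu_1}\times\dots\times X_{\mu_L}$ along the chain. List their points so that each of these sets is an initial segment.

Given a model of the chain and $M\ge\mu$, take the last such set with at most $M$ points. Its sides satisfy $M_l\ge\mu_l$. Also $\prod_lM_l\ge M/2$, because each step at most doubles the number of points. Its operator $G$ is a tensor product, so its value of $J$ is

$$\prod_lJ(X_{M_l},\mu_l)\le(1+K_0)^L\prod_l\frac{\mu_l}{M_l}\le2(1+K_0)^L\frac\mu M.$$

The remaining points cannot increase $J$. ■

### B.4 Lemma 1 and Proposition 1

Eq.(8) is clear if $Y$ or $Y'$ is empty. Otherwise, consider the matrix $(e(kx))$, with rows indexed by the grid and columns by $0\le k<P$. It is $\sqrt P$ times a unitary matrix. Write it as

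$$\begin{pmatrix}V&U\\U'&V'\end{pmatrix},$$

where $V$ has rows $Y$ and columns $k<|Y|$. Then $J(Y)=\operatorname{tr}(VV^*)^{-1}$. Up to unimodular row factors, $V'$ is the square sampling matrix of $Y'$, so $J(Y')=\operatorname{tr}(V'^*V')^{-1}$.

We have $VV^*=PI-UU^*$ and $V'^*V'=PI-U^*U$. Hence both sides of Eq.(8) equal $\sum_t\big((P-t^2)^{-1}-P^{-1}\big)$, where $t$ runs over the nonzero singular values of $U$.

For Eq.(9), let $Y'$ be the complement of $Y$ in $\Gamma_P+\frac1{2P}$. Apply Eq.(8) once in this grid and once in $\Gamma_{2P}$, and eliminate $J(Y')$.

The van der Corput sequence satisfies $X_{P+m}=\Gamma_P\cup(X_m+\frac1{2P})$ for $0\le m<P=2^p$. Thus $J(X_{P+m})=J(X_m)+1-m/P$. The sum in Eq.(10) obeys the same recursion. Its terms with $j\le p$ agree for $n=P+m$ and $n=m$, and its remaining terms add up to $1$ and $m/P$, respectively. Both sides vanish at $n=0$, which proves Eq.(10).

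For $n=(4^r-1)/3$, the $j$-th term is $\frac13+\mathcal O(2^{-j})$ when $j\le2r$, and the other terms add up to less than $1$. ■

### B.5 Theorem 3

Two standard ideas enter this proof. The use of displacements that are small on average is due to Avdonin [2]; it is combined with repeated rounding by Pfander, Revay, and Walnut [11]. The comparison of Lagrange functions with a smoothed generating function is familiar from the theory of complete interpolating sequences [10].

Put $\varepsilon=2^{-a}$. Constants $C$ do not depend on $a$ or $b$, constants $K_a$ depend only on $a$, and constants $K$ depend only on $a$ and $b$. Step 3 chooses $b$ in terms of $a$, and Step 5 fixes $a$. The finitely many cases $p<a+b$ affect only $K_1$, so we assume $p\ge a+b$. We omit $\tau$ where possible.

**Step 1: Skeletons.** Eq.(13) gives $|\Phi_k'-2^k|\le\varepsilon2^k/64$. We claim that each point is moved by at most $\varepsilon2^{-k}$, and that consecutive points of $B_k$ are between $2^{-k-1}$ and $2^{-k+1}$ apart. The first assertion implies the second, since $\varepsilon\le1/16$. The first holds at level $k_*$, where we round to a grid of spacing $2/P=2\varepsilon2^{-k_*}$. At a lower level $k$, it follows from the second assertion at level $k+a$. In particular, $|B_k|=2^k$.

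Lift $B_k$ periodically to $\mathbf R$, and let $x_i$ be the point obtained from $\Phi_k^{-1}(i)$. Then $\eta_i=\Phi_k(x_i)-i$ satisfies $|\eta_i|\le2\varepsilon$. Put

$$\nu_k(x)=\max\{i:x_i\le x\},\qquad D_k=\nu_k-\Phi_k+\tfrac12.$$

On the cell where $u=\Phi_k(x)-i$ lies in $[-\frac12,\frac12)$, we have $D_k=\mathbf 1_{u\ge\eta_i}-\frac12-u$. So $|D_k|\le1$, and the integral of $D_k\Phi_k'$ over the cell is $-\eta_i$. By the bound on $\Phi_k'$, the mean of $D_k$ over the cell is at most $C\varepsilon$ in modulus. Thus $D=D_k$ satisfies

$$|D|\le K_a,\qquad\Big|\int_WD\Big|\le C\varepsilon|W|+K_a2^{-k}\quad\text{for every interval }W\subset\mathbf R. \tag{21}$$

We call such a function *balanced*. The following functions are also balanced: $D_{k+a}$, the sum $\sum_{k-a\le j<k}\sin2\pi2^jx$, and every sawtooth $\frac12-\{Rx+c'\}$ with $R\ge2^k$. Here the braces denote the fractional part.

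**Step 2: Layers.** Extend the points and the reference points of a layer $Z_k$ periodically, so that $y_{i+R}=y_i+1$. We claim that every finite set $\mathcal I$ of consecutive integers satisfies

$$\Big|\sum_{i\in\mathcal I}(y_i-y_i^0)\Big|\le\frac{C\varepsilon|\mathcal I|+K_a}R. \tag{22}$$

In particular, $|y_i-y_i^0|\le K_a/R$.

A counting function for the layer is $\nu=\nu_{k+a}-\nu_k$. For the middle layer, it is $\nu=\lfloor Px\rfloor-\nu_{k_*}^+-\nu_{k_*}^-$, and the sine terms of $\Phi_{k_*}^+$ and $\Phi_{k_*}^-$ cancel. In both cases, Step 1 shows that $\nu(x)-Rx$ is a constant plus a balanced function.

Add an integer to $\nu$ so that it jumps to $i$ at $y_i$. For a suitable $c'$, the difference $\nu(x)-\lfloor R(x-c')\rfloor$ is then balanced. With $t_i=c'+i/R$, its boundedness gives $|y_i-t_i|\le K_a/R$. The difference equals $\sum_{i\in\mathbf Z}\chi_i$, where

$$\chi_i=\mathbf 1_{[y_i,\infty)}-\mathbf 1_{[t_i,\infty)}.$$

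Integrate it over $[t_{\min\mathcal I},t_{\max\mathcal I}]$. The term $\chi_i$ contributes $t_i-y_i$ if $i\in\mathcal I$, and $0$ otherwise. The only exceptions are at most $K_a$ indices near the two ends, each with an error of at most $K_a/R$. Hence Eq.(21) gives Eq.(22) with $t_i$ in place of $y_i^0$.

Letting $\mathcal I$ consist of many full periods shows that $|c-c'|\le C\varepsilon/R$. This proves Eq.(22).

**Step 3: A quadrature formula.** In Steps 3 to 5, $Y$ is an initial segment either of the $(-1)$-list read forwards, or of the $(+1)$-list followed by the middle layer. Put $n=|Y|$.

If $n\le2^{k_0}$, then $Y$ has at most $K$ points, at mutual distances at least $1/K$. Both bounds in Eq.(14) are then immediate.

Otherwise, $Y$ consists of a skeleton $B_k$, some complete batches of $Z_k$, and the points of one further batch whose reference points precede some $\xi$. These reference points form the set $\Lambda$ of Eq.(11). If no batch is partly used, we let $\xi$ be the first reference point of any batch, so that $S$ and $\Lambda$ are empty. We have $F\le n\le KF$, and by Step 1 the points of $Y$ are at least $1/(KF)$ apart.

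We claim that, if $b$ is large enough in terms of $a$, every $g\in C^2(\mathbb T)$ satisfies

$$\Big|\sum_{y\in Y}g(y)-\sum_{y\in\Lambda}g(y)-\int_{\mathbb T}g(y)\Big(n-|\Lambda|-\delta\sum_{j<s}2^j\cos2\pi2^jy\Big)dy\Big|\le C\varepsilon\|g'\|_1+\frac KF\|g''\|_1. \tag{23}$$

For a closed interval $W$ of length $1/F$, let $\zeta_W\in W$ minimize $|g'|$. Then $|g'(\zeta_W)|\le F\int_W|g'|$. There are four errors to estimate.

(i) We have $\sum_{B_k}g-\int g\Phi_k'=-\int g'D_k$. Divide $\mathbb T$ into $F$ equal intervals $W$, and compare $g'$ with $g'(\zeta_W)$ on each. By Eq.(21), this error is at most

$$(C\varepsilon+K_a2^{-b})\|g'\|_1+K_aF^{-1}\|g''\|_1. \tag{24}$$

(ii) We replace each point of $Y\cap Z_k$ by its reference point. In each window $lT\le i<(l+1)T$, the indices that are used form an initial segment $\mathcal I$. Let $W=[y_{lT}^0,y_{(l+1)T}^0]$, and let $W^*$ be the concentric interval of three times the length. If $2^b\ge K_a$, all the points concerned lie in $W^*$. Eq.(22) gives

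$$\Big|\sum_{i\in\mathcal I}\big(g(y_i)-g(y_i^0)\big)\Big|\le|g'(\zeta_W)|\frac{C\varepsilon T+K_a}R+\frac{K_aT}R\int_{W^*}|g''|.$$

Since $R=TF$ and $T\ge2^b$, the sum over the windows is again bounded by an expression of the form (24).

(iii) The reference points of a complete batch form a grid. By Fourier expansion, the sum of $g$ over this grid differs from $F\int g$ by at most $\|g''\|_1/(12F)$. There are at most $T\le K$ complete batches.

(iv) The terms of $\Phi_k'$ with $s\le j<k-a$ are absent from Eq.(23). Two integrations by parts bound their total contribution by $C\|g''\|_1/F$.

Choosing $b\ge a$ with $K_a2^{-b}\le\varepsilon$ proves Eq.(23).

**Step 4: The operator $G$.** Let $f\in H_\mu$ with $\|f\|=1$, and put $g=|f|^2$. Then $\int g=1$, $\|g'\|_1\le C\mu$, and $\|g''\|_1\le C\mu^2$.

If $\mu>n$, the separation of the points gives $\sum_Yg\le KF+\|g'\|_1\le K\mu$.

If $\mu\le n$, the right-hand side of Eq.(23) is at most $K\mu$. The cosine terms with $2^j\ge\mu$ integrate to zero, and the others contribute at most $\mu$ in total. A grid $\Lambda_j$ with $2^j\ge\mu$ has $\sum_{\Lambda_j}g=|\Lambda_j|$. The other $\Lambda_j$ lie in the grid $\xi+\Gamma_{2^m}$, where $\mu\le2^m<2\mu$. Hence $\big|\sum_\Lambda g-|\Lambda|\big|\le2\mu$.

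In both cases $|\sum_Yg-n|\le K\mu$, that is, $\|G(Y,\mu)-nI\|\le K\mu$.

**Step 5: The Lagrange functions.** With $\rho=e^{-1/F}$, put

$$\varphi(t)=\log|1-\rho e(t)|^2,\qquad\Omega(x)=\prod_{y\in Y}|1-\rho e(x-y)|^2.$$

For $x'\in Y$,

$$|\ell_{x'}(x)|^2=\frac{\prod_{y\ne x'}\rho|1-e(x-y)|^2}{\prod_{y\ne x'}\rho|1-e(x'-y)|^2}.$$

We use the identity $|1-\rho e(t)|^2=(1-\rho)^2+\rho|1-e(t)|^2$. It shows that the numerator is at most $\Omega(x)/|1-\rho e(x-x')|^2$. By the separation of the points,

$$\sum_{y\ne x'}\frac{(1-\rho)^2}{\rho|1-e(x'-y)|^2}\le K,$$

so the denominator is at least $\Omega(x')/(K(1-\rho)^2)$. With $d=|x-x'|_{\mathbb T}$, we obtain

$$|\ell_{x'}(x)|^2\le K(1+Fd)^{-2}\,\frac{\Omega(x)}{\Omega(x')}. \tag{25}$$

Apply Eq.(23) to $g(y)=\varphi(x-y)-\varphi(x'-y)$, which has mean zero. We have

$$|\varphi'(t)|\le\frac C{F^{-1}+|t|_{\mathbb T}},\qquad|\varphi''(t)|\le\frac C{(F^{-1}+|t|_{\mathbb T})^2}.$$

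Hence $\|g''\|_1\le CF$. Also $\|g'\|_1\le C\log(2+Fd)$. To see this, use the first bound where $|y-x|_{\mathbb T}\le2d$, and the second bound with the mean value theorem elsewhere.

Eq.(11) and the series $\varphi(t)=-2\sum_{l\ge1}\rho^l\cos(2\pi lt)/l$ give

$$\sum_{y\in\Lambda}\varphi(x-y)=\sum_{j\in S}\log|u_j(x)|^2,\qquad-2^j\int\varphi(x-y)\cos2\pi2^jy\,dy=\rho^{2^j}\cos2\pi2^jx.$$

Since $\sum_{j<s}(1-\rho^{2^j})\le1$, it follows that

$$\log\frac{\Omega(x)}{\Omega(x')}\le\log\frac{w(x)}{w(x')}+C\varepsilon\log(2+Fd)+K,$$

with $w$ as in Eq.(15). This $C$ is absolute, so we can fix $a\ge4$ with $C\varepsilon\le\gamma$. Eq.(25) becomes

$$|\ell_{x'}(x)|^2\le K(1+Fd)^{-2+\gamma}\,\frac{w(x)}{w(x')}.$$

By the first assertion of Lemma 3, the right-hand side changes by a bounded factor when $x'$ moves by at most $1/F$. Average it over disjoint arcs of length $1/(KF)$ around the points of $Y$, and integrate in $x$. Eqs.(3) and (16) then give $J(Y)\le K$.

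**Step 6: The end of the grid.** Every initial segment of $\Gamma_P$ not yet treated is the complement of an initial segment $Y$ of the $(-1)$-list. Lemma 1 gives $J(\Gamma_P\setminus Y)\le J(Y)+1$. For $\mu\le P$,

$$G(\Gamma_P\setminus Y,\mu)-(P-|Y|)I=-\big(G(Y,\mu)-|Y|I\big).$$

So both bounds carry over. Since $a$ and $b$ are now absolute constants, so is $K_1$. ■

## References

[1] B. Arras, M. Bachmayr, and A. Cohen, "Sequential sampling for optimal weighted least squares approximations in hierarchical spaces," SIAM J. Math. Data Sci., vol. 1, pp. 189–207, 2019.

[2] S. A. Avdonin, "On the question of Riesz bases of exponential functions in $L^2$," Vestnik Leningrad. Univ., no. 13, pp. 5–12, 1974. (In Russian)

[3] R. Béjian and H. Faure, "Discrépance de la suite de van der Corput," C. R. Acad. Sci. Paris, Sér. A, vol. 285, pp. 313–316, 1977.

[4] L. Białas-Cież and J.-P. Calvi, "Pseudo Leja sequences," Ann. Mat. Pura Appl., vol. 191, pp. 53–75, 2012.

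[5] M. A. Chkifa, "On the Lebesgue constant of Leja sequences for the complex unit disk and of their real projection," J. Approx. Theory, vol. 166, pp. 176–200, 2013.

[6] M. A. Chkifa, "New bounds on the Lebesgue constants of Leja sequences on the unit disc and on $\Re$-Leja sequences," arXiv:1503.01731, 2015.

[7] M. A. Chkifa and M. Dolbeault, "Randomized least-squares with minimal oversampling and interpolation in general spaces," SIAM J. Numer. Anal., vol. 62, no. 4, pp. 1515–1538, 2024.

[8] A. Córdova, W. Gautschi, and S. Ruscheweyh, "Vandermonde matrices on the circle: Spectral properties and conditioning," Numer. Math., vol. 57, pp. 577–591, 1990.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Amer. Statist. Assoc., vol. 58, pp. 13–30, 1963.

[10] Yu. I. Lyubarskii and K. Seip, "Complete interpolating sequences for Paley–Wiener spaces and Muckenhoupt's $(A_p)$ condition," Rev. Mat. Iberoamericana, vol. 13, pp. 361–376, 1997.

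[11] G. Pfander, S. Revay, and D. Walnut, "Exponential bases for partitions of intervals," arXiv:2109.04441, 2021.

[12] W. M. Schmidt, "Irregularities of distribution, VII," Acta Arith., vol. 21, pp. 45–50, 1972.

[13] M. Sugiyama and H. Ogawa, "Incremental active learning for optimal generalization," Neural Computation, vol. 12, no. 12, pp. 2909–2940, 2000.

[14] M. Sugiyama and H. Ogawa, "Active learning for optimal generalization in trigonometric polynomial models," IEICE Trans. Fundamentals, vol. E84-A, no. 9, pp. 2319–2329, 2001.
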